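\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\title{Neural Collapse versus Cheap Interpolation:\\ A Short Proof that Low-rank Solutions Win}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
S\'uken\'ik, Lampert and Mondelli showed that deep neural collapse (DNC) is not optimal for the deep unconstrained features model. With $K$ classes and $L$ layers, a low-rank solution built from a strongly regular graph has a smaller loss, and the ratio of the two losses is $\mathcal{O}(K^{(3-L)/(2L+2)})$. We give a short, self-contained proof of their theorem, for the same solution and the same ranges of $K$ and $L$. The proof optimizes neither weights nor scales. It writes down one network that fits the labels exactly and multiplies the norms of its matrices. Applied to two other networks, the same argument shows that three classes suffice when $L\ge4$, and that the gap is polynomial in $K$ already when $L=3$.
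\end{abstract}

\section{Introduction}

Why should weight decay prefer a low-rank representation of $K$ classes to $K$ orthogonal class means? Maximally separated class means, with no variability inside a class, are the signature of neural collapse, which Papyan et al.\ \cite{papyan} observed in the last layer of trained classifiers. The same pattern across several layers is called deep neural collapse (DNC). S\'uken\'ik, Lampert and Mondelli \cite{slm} proved that DNC is not optimal for the deep unconstrained features model (DUFM) with $L$ layers, ReLU activations and square loss. Their \emph{strongly regular graph} (SRG) solution does better when $K\ge6$, $L\ge4$ or $K\ge10$, $L=3$, and the ratio of the losses is $\mathcal{O}(K^{(3-L)/(2L+2)})$.

Their proof evaluates the SRG loss. Seven lemmas supply the conditionally optimal weights of each layer and the spectra of two Gram matrices. The scales of the layers are then optimized, and the resulting scalar problems are compared through several changes of variable. The case $L=3$ needs its own argument, based on an inflection point. For general $K$, the two claims use two different constructions.

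In this work, we show that \emph{the loss need not be evaluated}. Define the cost of a network as the geometric mean of the squared Frobenius norms of its matrices. Any network that fits the labels exactly at cost $c<K$ beats DNC after rescaling, and the ratio of the losses is at most $2c/K$. The SRG features admit such an exact fit in which all but three matrices are identities. One estimate of its cost gives both claims of the theorem, including $L=3$, with a single construction for all $K$ and an absolute constant in the rate.

\section{Related work}

\paragraph{Neural collapse.} The unconstrained features model is due to \cite{mixon,fang}. Collapse is optimal in its deep linear version with square loss \cite{dang}, in its two-layer ReLU version under an additional assumption \cite{tirer}, and in its deep ReLU version with two classes \cite{binary}. The theorem proved here, the SRG solution, and the idea of handling surplus classes with a DNC block all come from \cite{slm}. We know of no other proof of that theorem. For the cross-entropy loss, \cite{garrod} proves sub-optimality by comparing DNC with a block-diagonal solution of equal scale; its ReLU result needs an extra assumption and more classes or layers.

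\paragraph{Low-rank bias.} Our tools are standard. Balancing the layers of a ReLU network, which turns weight decay into a product of norms, appears in \cite{neyshabur}. Bounding the norm of a deep interpolating network by inserting narrow layers that carry non-negative features is the method of \cite{timor,jacot}. Closest to our treatment of DNC is \cite{codes}, which studies an unregularized deep linear model, factors the product of the Frobenius norms out of the output, and notes that under DNC the remaining factor has norm $(K-1)^{-L/2}$. Inequality \eqref{eq:layer} below is a ReLU counterpart of that computation. Finally, the matrix $D$ in our proof is the adjacency matrix of a Kneser graph. Its spectrum is classical \cite{godsil}, and we rederive it.

\section{Preliminaries}

There are $K$ classes with $n$ samples each, and $Y=I_K\otimes\mathbf 1_n^T$ is the label matrix. We write $\sigma$ for the entrywise ReLU, $\norm{\cdot}$ for the Frobenius norm, and $J$ for an all-ones matrix.

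\paragraph{Deep unconstrained features model.} Given positive regularization parameters, the $L$-DUFM minimizes
\[
\frac1{2Kn}\norm{W_L\sigma(W_{L-1}\cdots\sigma(W_1H_1))-Y}^2+\sum_{l=1}^L\frac{\lambda_{W_l}}2\norm{W_l}^2+\frac{\lambda_{H_1}}2\norm{H_1}^2
\]
over $H_1\in\R^{d_1\times Kn}$ and $W_l\in\R^{d_{l+1}\times d_l}$, where $d_{L+1}=K$. As in \cite{slm}, we assume throughout that $d_l\ge K$. Narrower networks are padded with zeros.

All the solutions to be compared have $H_1=M_1\otimes\mathbf 1_n^T$. We therefore set $W_0=M_1$, $\lambda_0=n\lambda_{H_1}$ and $\lambda_l=\lambda_{W_l}$, and call $\theta=(W_0,\dots,W_L)$ a \emph{network}. Its class means before and after the ReLU are $\tilde M_{l+1}=W_lM_l$ and $M_{l+1}=\sigma(\tilde M_{l+1})$ for $1\le l<L$. Its output is $M_{L+1}=W_LM_L$, and its loss is
\begin{equation}\label{eq:loss}
\cL(\theta)=\frac1{2K}\norm{M_{L+1}-I_K}^2+\frac12\sum_{l=0}^L\lambda_l\norm{W_l}^2 .
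\end{equation}
The zero network has loss $1/2$.

\paragraph{Deep neural collapse.} Of the remaining properties of DNC in \cite[Definition 1]{slm}, we need only the orthogonality of the class means.

\begin{definition}\label{def:dnc}
A \emph{DNC solution} is a network for which $M_l^TM_l$ is a multiple of $I_K$ for all $1\le l\le L$. The least loss of a DNC solution is denoted by $\cL_{DNC}$.
\end{definition}

The minimum exists because these networks form a closed set and $\cL$ is coercive.

\section{Cheap interpolators outperform deep neural collapse}

\paragraph{Intuition.} An identity layer that passes on $K$ orthogonal class means has squared norm $K$. If the class means are non-negative vectors in $\R^r$, the same task takes squared norm $r$. This saving recurs in every intermediate layer, whereas the classes are encoded and decoded only once. The following definition keeps track of both effects.

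\begin{definition}
The \emph{cost} of a network is $c(\theta)=\big(\prod_{l=0}^L\norm{W_l}^2\big)^{1/(L+1)}$. An \emph{interpolator} is a network whose output is the identity matrix. A \emph{rescaling} of $\theta$ is a network $(s_0W_0,\dots,s_LW_L)$ with all $s_l\ge0$.
\end{definition}

For example, the DNC solution $(I_K,\dots,I_K)$ is an interpolator of cost $K$.

\paragraph{The SRG solution.} Let $K\ge6$, and let $r\ge4$ be the largest integer with $k:=\binom r2\le K$. Let $B\in\{0,1\}^{r\times k}$ be the vertex--edge incidence matrix of the complete graph on $r$ vertices, and put
\[
A=\tfrac12J-B^T\in\{\pm\tfrac12\}^{k\times r}.
\]
Up to positive factors, $B$ and $A$ are the matrices $T_r$ and $A_L$ of \cite{slm}.

\begin{definition}[{\cite[Definitions 4 and 11(1)]{slm}}]\label{def:srg}
A network on $k$ classes has \emph{SRG form} if
\[
\tilde M_l=a_lE_lB\quad(2\le l\le L-1),\qquad \tilde M_L=a_LE_LAB
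\]
for some scales $a_l\ge0$. Here the $E_l$ are fixed matrices with non-negative entries and orthonormal columns. A network on $K>k$ classes has SRG form if it is the block-diagonal sum of such a network and a DNC solution on $K-k$ classes. An \emph{SRG solution} is a network of SRG form whose weights and scales minimize \eqref{eq:loss}. Its loss is denoted by $\cL_{SRG}$.
\end{definition}

When $K>k$, both blocks are thus scaled for the full objective, so that their losses add, as they do in \cite{slm}. The matrices $E_l$ only distribute rows among neurons. Each row of $E_l$ has at most one non-zero entry, so $\sigma(E_lX)=E_l\sigma(X)$. Hence replacing $W_l$ by $E_{l+1}W_lE_l^T$, with $E_0,E_1,E_{L+1}$ identities, changes neither the output nor any norm. To bound $\cL_{SRG}$ from above, we may therefore take $E_l=I$.

\paragraph{Main result.} The following is \cite[Theorem 5]{slm}, with an explicit constant and with the hypothesis $\cL_{DNC}<0.499$ relaxed to $\cL_{DNC}<1/2$.

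\begin{theorem}\label{thm:main}
Let $K\ge6$, $L\ge4$ or $K\ge10$, $L=3$. Then $\cL_{SRG}<\cL(\theta)$ for every non-zero DNC solution $\theta$. In particular, $\cL_{SRG}<\cL_{DNC}$ unless both equal $1/2$. Moreover, if $\cL_{DNC}<1/2$, then
\begin{equation}\label{eq:rate}
\frac{\cL_{SRG}}{\cL_{DNC}}\le10\,K^{\frac{3-L}{2(L+1)}}.
\end{equation}
\end{theorem}

In words, the SRG solution wins unless the regularization is so strong that neither solution improves on the zero network. This exception is not written in the statement in \cite{slm}, but it cannot be removed. We check this at the end of Appendix~\ref{app:main}, where we also obtain the rate for the second variant of the SRG solution that \cite{slm} defines when $K>k$.

The proof rests on one lemma, which does not involve the graph.

\begin{lemma}\label{lem:compare}
Let $\eta$ be an interpolator of cost $c$ and $\theta$ a DNC solution, both on $K$ classes.
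\begin{itemize}
\item[(a)] If $c<K$ and $\theta\ne0$, some rescaling of $\eta$ has loss less than $\cL(\theta)$.
\item[(b)] If $\cL(\theta)<1/2$, some rescaling of $\eta$ has loss at most $\frac{2c}K\,\cL(\theta)$.
\end{itemize}
\end{lemma}

Rescaling preserves the SRG form, so it is enough to find one cheap interpolator of that form. We take $(B,I_r,\dots,I_r,A,\sigma(AB)^{-1})$ and append an identity block for the remaining $K-k$ classes. The complete proofs of the theorem and the lemma are in Appendix~\ref{app:main}.

\section{Other interpolators need fewer classes and give larger gaps}

The experiments of \cite{slm} indicate that three classes suffice when $L\ge4$, and that the gap is large for $L=3$, where \eqref{eq:rate} says nothing. Lemma~\ref{lem:compare} yields both effects once we leave the SRG form. This section is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:more}
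Let $\cL^*$ be the optimal value of the $L$-DUFM, and let $K\ge3$.
\begin{itemize}
\item[(a)] If $L\ge4$, then $\cL^*<\cL(\theta)$ for every non-zero DNC solution $\theta$.
\item[(b)] If $L\ge3$ and $\cL_{DNC}<1/2$, then $\cL^*/\cL_{DNC}\le2\,(\lceil\log_2K\rceil+1)\,K^{\frac{2-L}{L+1}}$.
\end{itemize}
\end{theorem}

For $L=3$, the ratio is thus $\mathcal O(K^{-1/4}\log K)$. Part (a) places three classes in the plane, and part (b) encodes the classes in binary; see Appendix~\ref{app:more}.

\section{Conclusion}

The sub-optimality of DNC follows from an inequality in which no regularization parameter appears: the labels can be fitted exactly by $L+1$ matrices whose squared norms have product less than $K^{L+1}$. The size of this product also controls the gap. The argument does not identify the global optimum, and we have not treated the cases $L=3$, $7\le K\le9$, for which \cite{slm} reports numerical evidence against DNC.

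\appendix

\section{Proofs}

\subsection{Cheap interpolators outperform deep neural collapse}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: An interpolator.} For edges $e,f$ we have $(AB)_{ef}=1-|e\cap f|$, which is $-1$ if $e=f$ and non-negative otherwise. Hence $D:=\sigma(AB)=I_k+AB$, a symmetric matrix. The rows of $B$ sum to $r-1$ and $BB^T=(r-2)I_r+J$, so
\[
I_r+BA=(r-3)\big(\tfrac12J-I_r\big).
\]
The eigenvalues of this matrix, $-(r-3)$ and $(r-3)(\frac r2-1)$, have modulus at least $r-3$. The spectrum of $AB$ is that of $BA$ together with $k-r$ zeros, so the other $k-r$ eigenvalues of $D$ equal $1$. Thus $D$ is invertible, and
\[
\beta:=\frac{2\norm{D^{-1}}^2}{(r-1)^2}\le\frac{r(r-3)+2r/(r-3)^2}{(r-1)^2}.
\]
For $r=4$ this gives $\beta\le4/3$. For $r\ge5$ the numerator is less than $r(r-2)$, so $\beta<1$. Since $B$ is non-negative, the network
\[
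\eta_0=(B,\underbrace{I_r,\dots,I_r}_{L-2},A,D^{-1})
\]
is an interpolator of SRG form on $k$ classes.

\textbf{Step 2: Its cost.} Put $c_0=c(\eta_0)$ and $\rho=r/k=2/(r-1)\le2/3$. As $\norm B^2=2k$ and $\norm A^2=kr/4$,
\begin{equation}\label{eq:cost}
\Big(\frac{c_0}k\Big)^{L+1}=\frac{2k\cdot r^{L-2}\cdot\frac{kr}4\cdot\norm{D^{-1}}^2}{k^{L+1}}=\beta\rho^{L-3}.
\end{equation}
Rescale $\eta_0$ so that each matrix has squared norm $c_0$. The factors have product $1$, so the output is unchanged. Then append a diagonal block $I_{K-k}$ to each matrix. This gives an interpolator $\eta$ of SRG form on $K$ classes, with widths at most $K$ and cost
\[
c=c_0+K-k.
\]
Every rescaling of $\eta$ has SRG form, and so has loss at least $\cL_{SRG}$.

\textbf{Step 3: The strict inequality.} If $L\ge4$, then \eqref{eq:cost} is at most $\frac43\cdot\frac23<1$. If $L=3$ and $K\ge10$, then $r\ge5$ and \eqref{eq:cost} equals $\beta<1$. In both cases $c<K$, and Lemma~\ref{lem:compare}(a) gives the first claim. Consequently, if $\cL_{SRG}\ge\cL_{DNC}$, the best DNC solution is zero; as $\cL_{SRG}\le1/2$, both losses then equal $1/2$.

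\textbf{Step 4: The rate.} Let $\delta=\frac{L-3}{L+1}\in[0,1)$. The maximality of $r$ gives $K\le k+r-1\le(r-1)^2$. Hence $(K-k)/k\le\rho\le\rho^\delta$ and $\rho\le2/\sqrt K$. By \eqref{eq:cost},
\[
\frac cK\le\frac{c_0}k+\frac{K-k}k\le\frac43\rho^\delta+\rho^\delta\le5K^{-\delta/2}.
\]
Lemma~\ref{lem:compare}(b), applied to the best DNC solution, now gives \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
For $x,t\ge0$, define
\[
g(x,t)=\tfrac12(1-t)^2+\gamma xt^p,\qquad\text{where}\quad p=\frac2{L+1},\quad\gamma=\frac{L+1}2(\lambda_0\cdots\lambda_L)^{\frac1{L+1}}.
\]
By the AM--GM inequality, the regularizer in \eqref{eq:loss} is at least $\gamma$ times the cost, with equality when its $L+1$ terms are equal.

\textbf{Step 1: The interpolator.} Given $t\ge0$, rescale $\eta$ by factors with product $t$ that make these terms equal. This is possible because no matrix of $\eta$ is zero. By the positive homogeneity of $\sigma$, the result has output $tI_K$ and cost $ct^p$. Its loss is therefore $g(c,t)$.

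\textbf{Step 2: The DNC solution.} The class means of $\theta$ satisfy $\norm{M_l}_{\rm op}^2=\norm{M_l}^2/K$, and $\sigma$ does not increase the Frobenius norm. Hence\footnote{In the variant \cite[Definition 10]{slm}, orthogonality is imposed only for $l\ge2$, with $M_2=W_1M_1$. Inequality \eqref{eq:layer} still holds for $l=1$, since the nuclear norm satisfies $\sqrt K\norm{M_2}=\norm{W_1M_1}_*\le\norm{W_1}\norm{M_1}$.}
\begin{equation}\label{eq:layer}
\norm{M_{l+1}}^2\le\frac1K\norm{W_l}^2\norm{M_l}^2\qquad(1\le l\le L).
\end{equation}
Set $t=\norm{M_{L+1}}/\sqrt K$. Chaining \eqref{eq:layer} gives $Kt^2\le c(\theta)^{L+1}/K^L$, that is, $c(\theta)\ge Kt^p$. The triangle inequality gives $\norm{M_{L+1}-I_K}\ge\sqrt K\,|1-t|$. Thus $\cL(\theta)\ge g(K,t)$.

\textbf{Step 3: Comparison.} For (a), if $t>0$ then $g(c,t)<g(K,t)\le\cL(\theta)$. If $t=0$, then $\theta$ has zero output and a positive regularizer, so $g(c,0)=1/2<\cL(\theta)$.

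For (b), note that $\frac12(1-t)^2+t^p\ge\frac12$. This is clear for $t\ge1$, and follows from $t^p\ge t$ for $t\le1$. Therefore
\begin{equation}\label{eq:min}
g(x,t)\ge\tfrac12\min\{1,\gamma x\}.
\end{equation}
So $\cL(\theta)<1/2$ forces $\gamma K\le2\cL(\theta)$, and then $g(c,1)=\gamma c\le\frac{2c}K\cL(\theta)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We add the two checks announced after its statement.

\paragraph{The exception is necessary.} For an arbitrary network, \eqref{eq:layer} holds without the factor $1/K$. The argument that follows it then gives $c(\theta)\ge t^p$ and $\cL(\theta)\ge g(1,t)$. If $\gamma\ge1$, every network has loss at least $1/2$ by \eqref{eq:min}, so $\cL_{SRG}=\cL_{DNC}=1/2$.

\paragraph{The second SRG variant.} For $K>k$, the rate in \cite{slm} is proved for another construction \cite[Definition 11(2)]{slm}. It starts from the SRG solution on $k+r\le2K$ classes, with the same regularization parameters and $d_L\ge k+r$, and deletes the $k+r-K$ worst-fitted classes. The deletion increases neither the average fit error nor any norm. By \eqref{eq:cost} with $r+1$ in place of $r$, there is an interpolator of SRG form on $k+r$ classes with cost $c'\le2K\cdot\frac43\rho^\delta$. So the loss of this variant is at most $g(c',1)=\gamma c'$. If $\cL_{DNC}<1/2$, then $\gamma K\le2\cL_{DNC}$, and hence $\gamma c'\le11K^{-\delta/2}\cL_{DNC}$.

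\subsection{Fewer classes and larger gaps}\label{app:more}

\begin{proof}[Proof of Theorem~\ref{thm:more}]
(a) Let $s=1/\sqrt2$, let $W_1=\dots=W_{L-2}=I_2$, and take
\[
W_0=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},\qquad
W_{L-1}=\begin{pmatrix}1&-1\\-1&1\\s&s\end{pmatrix},\qquad
W_L=\begin{pmatrix}1&0&0\\0&1&0\\-\frac12&-\frac12&s\end{pmatrix}.
\]
The rows of $M_L$ are $(1,0,0)$, $(0,1,0)$ and $(s,s,2s)$, so $W_LM_L=I_3$. The product of the squared norms is $4\cdot2^{L-2}\cdot5\cdot3=15\cdot2^L$. This is less than $3^{L+1}$ for all $L\ge4$, because $240<243$. So the cost is less than $3$. Balancing the norms and appending $I_{K-3}$, as in Step 2 of the proof of Theorem~\ref{thm:main}, gives an interpolator of cost less than $K$. Apply Lemma~\ref{lem:compare}(a).

(b) Let $m=\lceil\log_2K\rceil$, so that $m+1\le K$, and choose distinct $x_1,\dots,x_K\in\{0,1\}^m$. Let the $j$-th column of $W_0$ be $(x_j,1)$, and let $W_1=\dots=W_{L-2}=I_{m+1}$. Let the $i$-th row of $W_{L-1}$ be $(2x_i-\mathbf 1_m,\,1-\mathbf 1_m^Tx_i)$, the usual neuron that detects one vertex of the cube. Then $(\tilde M_L)_{ij}$ is $1$ minus the Hamming distance between $x_i$ and $x_j$. Hence $M_L=I_K$, and $W_L=I_K$ completes an interpolator. Its cost satisfies
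\[
c^{L+1}\le K(m+1)\cdot(m+1)^{L-2}\cdot K(m+1)^2\cdot K=K^3(m+1)^{L+1}.
\]
Apply Lemma~\ref{lem:compare}(b).
\end{proof}

\end{document}
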